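\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\BX}{\mathbb{X}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Proof of Exponential Shrinkage for\\ Resampled Confidence Regions in Binary Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact confidence regions for the regression function of binary classification can be obtained by redrawing the labels under each candidate model and ranking the observed sample among the artificial ones. The main theorem of Tam\'as and Cs\'aji concerns rankings based on empirical risk minimization. It states that, for model classes with finite pseudo-dimension and an inverse Lipschitz parameterization, the regions are strongly uniformly consistent and obey an exponential probably approximately correct bound. In this paper we give a short, self-contained proof. The resampled labels indicate membership in subgraphs, so they can be counted directly, and a single symmetrization then controls every inner product we need. No covering numbers, packing bounds or risk bounds for least squares are used. The argument also closes a gap in the original proof, and improves the exponent for radius $\varepsilon$ from order $n\varepsilon^8$ to order $n\varepsilon^4$.
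\end{abstract}

\section{Introduction}

In binary classification the law of the label given the input is described by one function, the regression function. A confidence region for it should have two properties: it should contain the true function with a prescribed probability, and it should become small as data accumulate.

Several works study when these two aims are compatible. Barber \cite{barber} showed that distribution-free confidence intervals for the label probability cannot, in general, have vanishing length. Under smoothness assumptions, adaptive $L_2$ confidence sets were built by Mukherjee and Sen \cite{ms} and by Aronow and Lopatto \cite{al}. Another approach inverts Monte Carlo rank tests \cite{dwass}, which gives exact coverage at every sample size. In linear regression this leads to the Sign-Perturbed Sums method \cite{sps}, whose sample complexity was analyzed in \cite{szc}. Cs\'aji and Tam\'as \cite{ct} carried the idea over to classification and proved that each fixed false model is eventually excluded.

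Tam\'as and Cs\'aji \cite{tc} then introduced a ranking based on empirical risk minimization (ERM). Their main result \cite[Theorems 4.2 and 4.3]{tc} says that all models outside a given ball around the truth are excluded \emph{simultaneously}, except with exponentially small probability. Theirs is the only proof we know of. It bounds the covering numbers of a class of squared differences by Haussler's packing theorem \cite{haussler}, inserts them into a uniform law of large numbers \cite[Theorem 9.1]{gkkw}, and combines this with a bound on the expected error of least squares estimators \cite[Theorem 11.5]{gkkw}. The last step leaves a gap, which we describe in Section \ref{sec:example}.

In this paper we derive the full result from one lemma. A resampled label has two useful features. Its mean is the value of the model, and it records whether a random point lies in the subgraph of the model. By the first feature, the inner products that govern least squares are conditional means of averaged products of two labels. By the second, these products form only polynomially many patterns on a sample, so a union bound applies. Besides the inequalities of Markov and Jensen and the Borel--Cantelli lemma, we use only the Sauer--Shelah lemma, whose brief proof is included.

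The individual tools are known. Symmetrization with a second sample is due to Vapnik and Chervonenkis \cite{vc}; see \cite{dl} for its formulation through Jensen's inequality. Random thresholds are the classical way to bound covering numbers by means of subgraphs \cite[Chapter II]{pollard}. The closest precedent for our lemma is the work of Portier \cite{portier}, who handles random thresholds and a second sample by convexity inside an exponential moment. The basic inequality of least squares is standard \cite{vdg}, and the coverage argument is that of \cite{ct,tc}. Our contribution is the observation that the resampling variables are themselves such thresholds, so that one symmetrization of products of labels proves the whole theorem.

\section{Binary Classification}

Let $(X,Y)$ be a random pair with law $Q$, where $X$ lies in a measurable space $\BX$ and $Y\in\{-1,+1\}$. The regression function is $f^*(x)\doteq\EE[\,Y\mid X=x\,]$, so that $\PP(Y=1\mid X)=(1+f^*(X))/2$. We write $[n]\doteq\{1,\dots,n\}$. For bounded measurable functions $f,g$ and vectors $a,b\in\RR^n$, let
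\[
\ip{f}{g}_Q\doteq\EE[f(X)g(X)],\qquad \ip{a}{b}_n\doteq\frac1n\sum_{i=1}^n a_ib_i,
\]
and let $\|\cdot\|_Q$ and $\|\cdot\|_n$ be the associated norms. Inside $\ip{\cdot}{\cdot}_n$ and $\|\cdot\|_n$, a function stands for the vector of its values at the sample inputs $X_1,\dots,X_n$.

\section{The Resampling Framework}

In this section we recall the construction of \cite{ct,tc}. It rests on three assumptions.
\begin{description}
\item[A1] The observations $(X_1,Y_1),\dots,(X_n,Y_n)$ are independent with law $Q$.
\item[A2] The model class $\CF_0=\{f_\theta\mid\theta\in\Theta\}$ consists of measurable functions $\BX\to[-1,1]$, and $f^*=f_{\theta^*}$ for some $\theta^*\in\Theta$.
\item[A3] If $\theta_1\neq\theta_2$, then $\|f_{\theta_1}-f_{\theta_2}\|_Q>0$.
\end{description}
Let $s_f(x,u)\doteq\sign(f(x)+u)$. We take $\sign(0)=1$; the other choice works equally well, see Appendix \ref{app:count}. If $U$ is uniform on $[-1,1]$, then
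\begin{equation}\label{eq:mean}
\EE[\,s_f(x,U)\,]=f(x)\qquad\text{for all } f\in\CF_0,\ x\in\BX .
\end{equation}

Fix integers $1\le q\le m$. Draw variables $U_{i,j}$, $i\in[n]$, $j\in[m-1]$, uniformly from $[-1,1]$, and a uniformly random bijection $\pi:\{0,\dots,m-1\}\to[m]$. These are independent of each other and of the sample, and the same draws serve every $\theta$. A candidate $\theta$ is tested with the $m$ label vectors
\[
\bY^{(0)}(\theta)\doteq\bY\doteq(Y_i)_{i=1}^n,\qquad
\bY^{(j)}(\theta)\doteq\big(s_{f_\theta}(X_i,U_{i,j})\big)_{i=1}^n\quad\text{for } j\in[m-1].
\]
From each of them a real reference variable $Z_n^{(j)}(\theta)$ is computed, as specified below. The $m$ distinct pairs $(Z_n^{(j)}(\theta),\pi(j))$ are sorted in increasing lexicographic order, and the confidence region is
\begin{equation}\label{eq:region}
\Theta_n\doteq\big\{\,\theta\in\Theta \;\big|\; (Z_n^{(0)}(\theta),\pi(0))\text{ is among the first $q$ pairs}\,\big\}.
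\end{equation}

\section{The ERM-Based Construction}

\subsection{Ranking and Guarantees}

For a label vector $y\in\{-1,+1\}^n$, let $\hat f_y$ be a minimizer of $\|f-y\|_n$ over $f\in\CF_0$. The reference variables are
\[
Z_n^{(j)}(\theta)\doteq\big\|f_\theta-\hat f_{\bY^{(j)}(\theta)}\big\|_n^2,\qquad j=0,\dots,m-1 .
\]
We keep the conventions of \cite{tc}. A minimizer is assumed to exist and is selected by a fixed measurable rule from the inputs and $y$; it need not be unique. Suprema over the model class, and the events whose probabilities we state, are assumed measurable.

Two more conditions are needed for the regions to shrink.
\begin{description}
\item[A4] (inverse Lipschitz condition) There are a metric $\Delta$ on $\Theta$ and a constant $L>0$ with $\Delta(\theta_1,\theta_2)\le L\,\|f_{\theta_1}-f_{\theta_2}\|_Q$ for all $\theta_1,\theta_2\in\Theta$.
\item[A5] (finite pseudo-dimension) The subgraphs $f^+\doteq\{(x,v)\in\BX\times\RR\mid v\le f(x)\}$, $f\in\CF_0$, form a class of finite VC dimension $V$.
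\end{description}
In \cite{tc} it is also assumed that $\BX\subseteq\RR^d$, which we do not need. Let $B(\theta^*,\varepsilon)\doteq\{\theta\in\Theta\mid\Delta(\theta,\theta^*)<\varepsilon\}$. The first statement is \cite[Theorem 4.2]{tc}.

\begin{theorem}\label{thm:main}
Under A1--A5, $\PP(\theta^*\in\Theta_n)=q/m$ for every $n$. If $q<m$, then for every $\varepsilon>0$,
\[
\PP\big(\,\Theta_n\subseteq B(\theta^*,\varepsilon)\text{ for all but finitely many } n\,\big)=1 .
\]
\end{theorem}

The second statement is its probably approximately correct (PAC) form.

\begin{theorem}\label{thm:pac}
Suppose that A1--A5 hold and $\gamma\doteq q/m<1$. Let $\varepsilon>0$ and $\lambda\doteq(\varepsilon/(12L))^4$. Then, for every $n$,
\begin{equation}\label{eq:alln}
\PP\big(\,\Theta_n\not\subseteq B(\theta^*,\varepsilon)\,\big)\le\frac{6}{1-\gamma}\,(2n+1)^{2V}e^{-2n\lambda}.
\end{equation}
In particular,
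\begin{equation}\label{eq:pac}
\PP\big(\,\Theta_n\subseteq B(\theta^*,\varepsilon)\,\big)\ge1-e^{-n\lambda}
\qquad\text{for } n\ge N_0\doteq\frac1{\lambda^2}\Big(4V+\log\frac{6}{1-\gamma}\Big)^{2}.
\end{equation}
\end{theorem}

Both theorems are proved in Appendix \ref{app:proof}. The bound of \cite[Theorem 4.3]{tc} is $1-C_1e^{-n\lambda_1}$ for all large $n$, with $C_1=C_1(\varepsilon,V)$ and $\lambda_1=\lambda_1(\varepsilon,L)$. Inequality \eqref{eq:pac} gives this with $C_1=1$ and $\lambda_1=\lambda$. The value of $\lambda_1$ in \cite{tc} is smaller, and is of order $(\varepsilon/L)^8$ as $\varepsilon\to0$.

Note that, by A3, the choice $\Delta(\theta_1,\theta_2)=\|f_{\theta_1}-f_{\theta_2}\|_Q$ satisfies A4 with $L=1$. Hence the theorems also bound the $L_2$ size of the regions without any Lipschitz assumption.

\subsection{Example: Two Constant Models}\label{sec:example}

This example is not used in the proofs. It locates the gap mentioned in the introduction and explains why $N_0$ involves the confidence level. Let $\Theta=\{0,1\}$, $f_\theta\equiv\theta$, $\theta^*=1$ and $\Delta(0,1)=1$, so that $L=V=1$. Almost surely all observed labels equal $1$. For the false model $\theta=0$, each resampled vector coincides with $\bY$ with probability $2^{-n}$, and in that case $Z_n^{(j)}(0)=Z_n^{(0)}(0)$.

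The argument of \cite[Appendix C]{tc} passes through the claim that, whenever $\|f_\theta-f^*\|_Q\ge\varepsilon$,
\[
Z_n^{(0)}(\theta)-Z_n^{(j)}(\theta)\ge\varepsilon^2-a_n-3A_n-4\sqrt{A_n+a_n},
\]
where $a_n\to0$ is deterministic and $A_n\doteq\sup_{f,g\in\CF_0}\big|\|f-g\|_n^2-\|f-g\|_Q^2\big|$. In the example $A_n=0$, so for $\varepsilon=1$ and every large $n$ the claim fails with positive probability. The cause is that the random error of the ERM estimate is replaced by its expectation. The label noise has to be controlled as well, uniformly in $\theta$. This is the role of the variable $S$ in Lemma \ref{lem:ip}.

Now let $q=m-1$, and let $K$ be the number of resampled vectors that coincide with $\bY$. The false model is rejected only if index $0$ is ranked last, which, given $K$, has probability at most $1/(K+1)$. For fixed $n$, we have $K\to\infty$ in probability as $m\to\infty$, and so $\PP(\Theta_n\subseteq B(\theta^*,1))\to0$. Therefore $N_0$ cannot be chosen independently of $q$ and $m$, as is done in the remark that closes \cite[Appendix C]{tc}. The theorem stated there asserts only that some $N_0$ exists, and is not affected.

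\section{Discussion}

In this paper we reproved the exact coverage, strong uniform consistency and exponential PAC bound of the ERM-based regions. We did not consider the separate nearest neighbor construction of \cite{tc}, and we do not claim that the order $n\varepsilon^4$ of the exponent is optimal.

The one uniform convergence argument that remains reflects the content of the theorem. If every model is $\{-1,+1\}$-valued, then almost surely $Z_n^{(j)}(\theta)=0$ for $j\ge1$ and $Z_n^{(0)}(\theta)=\|f_\theta-f^*\|_n^2$. On the event $\{\pi(0)\le q\}$, which is independent of the data, $\Theta_n$ is then the set of all models that fit the sample without error. Thus the theorem contains the classical fact that, in a VC class, all such models have small risk with high probability \cite{vc,behw}. Our proof shows that the tools behind this special case, a second sample and a count of patterns, suffice in general.

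\appendix

\section{Proofs of Theorem \ref{thm:main} and Theorem \ref{thm:pac}}\label{app:proof}

We first show that empirical inner products are uniformly close to the true ones, even if one of the two models is replaced by its resampled labels. The theorems then follow by expanding squares.

\begin{lemma}\label{lem:ip}
Assume A1, A2 and A5. Let $U_1,\dots,U_n$ be uniform on $[-1,1]$, independent of each other and of the inputs. Put $y_f\doteq(s_f(X_i,U_i))_{i=1}^n$ and
\[
R\doteq\sup_{f,g\in\CF_0}\big|\ip{f}{g}_n-\ip{f}{g}_Q\big|,\qquad
S\doteq\sup_{f,g\in\CF_0}\big|\ip{y_f}{g}_n-\ip{f}{g}_Q\big| .
\]
For every $t>0$, both $\PP(R\ge t)$ and $\PP(S\ge t)$ are at most $p\doteq2\,(2n+1)^{2V}e^{-nt^2/8}$.
\end{lemma}

\begin{proof}
Extend the given variables to $2n$ i.i.d.\ triples $W_i=(X_i,U_i,U_i')$, where $U_i'$ is a further independent uniform variable on $[-1,1]$. Define
\[
h_i(f,g)\doteq s_f(X_i,U_i)\,s_g(X_i,U_i'),\qquad d_i\doteq h_i-h_{n+i},\qquad
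M\doteq\max_{f,g\in\CF_0}\Big|\sum_{i=1}^n d_i(f,g)\Big| .
\]
By \eqref{eq:mean}, integrating successively over $U_i'$, $U_i$ and $X_i$ turns $h_i(f,g)$ first into $s_f(X_i,U_i)g(X_i)$, then into $f(X_i)g(X_i)$, and finally into $\ip{f}{g}_Q$. Hence, integrating $\sum_{i=1}^n d_i(f,g)$ over all variables other than $(X_i,U_i)_{i\le n}$ gives $n(\ip{y_f}{g}_n-\ip{f}{g}_Q)$. Integrating also over $U_1,\dots,U_n$ gives $n(\ip{f}{g}_n-\ip{f}{g}_Q)$. Since this holds for all $f$ and $g$,
\[
nS\le\EE\big[M\mid (X_i,U_i)_{i\le n}\big],\qquad nR\le\EE\big[M\mid (X_i)_{i\le n}\big].
\]
By the inequalities of Markov and Jensen, both probabilities in the lemma are therefore at most $e^{-\beta nt}\,\EE[e^{\beta M}]$, for every $\beta>0$.

Exchanging $W_i$ with $W_{n+i}$ preserves the joint law of the triples and changes the sign of $d_i(f,g)$ for all $f,g$ at once. So $M$ has the same law as $\max_{f,g}|\sum_{i=1}^n\sigma_id_i(f,g)|$, where the $\sigma_i$ are independent uniform signs, independent of the triples. Condition on the triples. By Lemma \ref{lem:count}, each of the two factors of $h_i$ yields at most $(2n+1)^V$ sign patterns on $i\in[2n]$. Thus $(d_i(f,g))_{i=1}^n$ ranges over at most $(2n+1)^{2V}$ vectors $d\in[-2,2]^n$. For each of them, $e^{|z|}\le e^z+e^{-z}$ and $\cosh z\le e^{z^2/2}$ give
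\[
\EE_\sigma\exp\Big(\beta\Big|\sum_{i=1}^n\sigma_id_i\Big|\Big)\le2\prod_{i=1}^n\cosh(\beta d_i)\le2e^{2n\beta^2}.
\]
Bounding the maximum of the exponentials by their sum, we get $\EE[e^{\beta M}]\le2(2n+1)^{2V}e^{2n\beta^2}$. The choice $\beta=t/4$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pac}]
We may assume that $Y_i=s_{f^*}(X_i,U_{i,0})$ with further independent uniform variables $U_{i,0}$, because by \eqref{eq:mean} this leaves the law of the sample unchanged. For $j=0,\dots,m-1$, let $S_j$ be the variable $S$ of Lemma \ref{lem:ip} formed from $(U_{i,j})_{i=1}^n$. Set $t\doteq(\varepsilon/(6L))^2$ and let $E$ be the event that
\[
R<t,\qquad S_0<t,\qquad\text{and fewer than $m-q$ indices $j\in[m-1]$ have } S_j\ge t .
\]
By Lemma \ref{lem:ip}, and Markov's inequality for the number of such indices,
\[
\PP(E^c)\le2p+\frac{(m-1)\,p}{m-q}\le\frac{3p}{1-\gamma}.
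\]
As $t^2/8=2\lambda$, this is the right-hand side of \eqref{eq:alln}. We show that $\Theta_n\subseteq B(\theta^*,\varepsilon)$ on $E$.

Suppose that $E$ occurs. Take any $j$ with $S_j<t$ and any $f\in\CF_0$, and let $y=(s_f(X_i,U_{i,j}))_{i=1}^n$. Then $|\ip{y-f}{g}_n|\le S_j+R<2t$ for all $g\in\CF_0$. Expanding $\|\hat f_y-y\|_n^2\le\|f-y\|_n^2$, and using this bound for $g=\hat f_y$ and $g=f$, we obtain
\begin{equation}\label{eq:basic}
\|\hat f_y-f\|_n^2\le2\,\ip{y-f}{\hat f_y-f}_n<8t .
\end{equation}

Now let $\theta\in\Theta_n$. By \eqref{eq:region}, at least $m-q$ indices $j\in[m-1]$ satisfy $Z_n^{(0)}(\theta)\le Z_n^{(j)}(\theta)$, and one of them has $S_j<t$. Apply \eqref{eq:basic} to this $j$ with $f=f_\theta$, and to $j=0$ with $f=f^*$:
\[
\|f_\theta-\hat f_{\bY}\|_n^2=Z_n^{(0)}(\theta)\le Z_n^{(j)}(\theta)<8t,\qquad \|\hat f_{\bY}-f^*\|_n^2<8t .
\]
The triangle inequality yields $\|f_\theta-f^*\|_n^2<32t$. Expanding the square into four inner products,
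\[
\|f_\theta-f^*\|_Q^2\le\|f_\theta-f^*\|_n^2+4R<36t=\varepsilon^2/L^2 .
\]
By A4, $\Delta(\theta,\theta^*)<\varepsilon$, which proves \eqref{eq:alln}.

Finally, $\log(2n+1)\le2\sqrt n$. The logarithm of the factor in front of $e^{-2n\lambda}$ in \eqref{eq:alln} is therefore at most $\big(4V+\log\frac6{1-\gamma}\big)\sqrt n$. This is at most $n\lambda$ for $n\ge N_0$, and \eqref{eq:pac} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Given the inputs, the vectors $\bY^{(0)}(\theta^*),\dots,\bY^{(m-1)}(\theta^*)$ are i.i.d.\ by \eqref{eq:mean}. The $m$ distinct pairs $(Z_n^{(j)}(\theta^*),\pi(j))$ are therefore exchangeable, so each has the same probability of being among the first $q$. These probabilities add up to $q$, hence $\PP(\theta^*\in\Theta_n)=q/m$. If $q<m$, the bound \eqref{eq:alln} is summable in $n$, and the Borel--Cantelli lemma gives the second claim.
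\end{proof}

\section{The Counting Lemma Used in the Proofs}\label{app:count}

A class of sets shatters a finite set $C$ if every subset of $C$ is the intersection of $C$ with a member of the class. Its VC dimension is the largest size of a shattered set. For completeness we prove the Sauer--Shelah lemma \cite{sauer,shelah,vc} in the form used above, by Pajor's induction \cite{pajor}.

\begin{lemma}\label{lem:count}
Under A5, for any points $(x_1,u_1),\dots,(x_N,u_N)\in\BX\times\RR$, the vector $(s_f(x_i,u_i))_{i=1}^N$ takes at most $(N+1)^V$ values as $f$ ranges over $\CF_0$.
\end{lemma}

\begin{proof}
Say that $P\subseteq\{-1,+1\}^N$ shatters $I\subseteq[N]$ if every sign pattern on $I$ is the restriction of a member of $P$. We show by induction on $|P|$ that a nonempty $P$ shatters at least $|P|$ sets. A singleton shatters the empty set. Otherwise, split $P$ into nonempty parts $P_+$ and $P_-$ by the value of a coordinate $i$ that is not constant on $P$. A set shattered by either part omits $i$ and is shattered by $P$. If both parts shatter $I$, then $P$ also shatters $I\cup\{i\}$. So $P$ shatters at least $|P_+|+|P_-|=|P|$ sets.

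Let $P$ be the set of vectors in the statement. Since $s_f(x,u)=1$ exactly when $(x,-u)\in f^+$, a set shattered by $P$ has at most $V$ elements. There are at most $(N+1)^V$ such subsets of $[N]$.
\end{proof}

This is the only place where the value of $\sign(0)$ enters. If $\sign(0)=-1$, choose one model for each of the finitely many patterns and decrease every $u_i$ by a small enough amount. The chosen models then produce the same patterns under the convention $\sign(0)=1$, so the same bound holds.

\end{document}
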